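\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}

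\begin{document}

\title{Second order and moderate deviation analysis\\ of classical-quantum channels\\ with exponentially decaying memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the second order and moderate deviation asymptotics of coding over classical-quantum channels with memory. The input alphabet is compact, and the outputs live on a chain of finite-dimensional systems. We assume that cutting the channel into two independent parts changes the output away from the cut by an exponentially small amount in trace norm. The outputs need not commute, and the memory may depend on the input. For every fixed error probability $\eps\in(0,1)$, the logarithm of the optimal code size is $nC+\sqrt{nV_\eps}\,\Phi^{-1}(\eps)+o(\sqrt n)$. Here $V_\eps$ is the smallest or the largest quantum information variance rate of a stationary capacity-achieving input. We also obtain the moderate deviation expansions on both sides of the capacity, for moderate sequences of order $o(1/\log^5n)$. They hold for all moderate sequences in two cases: forgetful channels with a finite-dimensional quantum memory, and channels whose outputs are Gibbs states of finite-range spin chains at any positive temperature. The main tools are a bounded differences inequality in the operator order and a stability estimate for the quantum information variance.
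\end{abstract}

\section{Introduction}

\subsection*{Channel coding and its refinements}

A classical-quantum (c-q) channel assigns a quantum state $W_n(x)$ to every input word $x$ of length $n$. Let $M^*(W_n,\eps)$ be the largest number of messages that it can carry with average error probability at most $\eps$. For a memoryless channel, $\frac1n\log M^*$ tends to the Holevo capacity $C$. Tomamichel and Tan \cite{TT15} proved the refinement
\begin{align}\label{normal}
\log M^*(W_n,\eps)=nC+\sqrt{nV_\eps}\,\Phi^{-1}(\eps)+o(\sqrt n),
\end{align}
which extends Strassen's theorem \cite{S62,H09,PPV10}. Here $\Phi$ is the standard normal distribution function. The \emph{dispersion} $V_\eps$ takes one value $V_{\min}$ for $\eps\le1/2$ and another value $V_{\max}$ for $\eps>1/2$.

The same constants govern moderate deviations. A sequence $\xi_n$ is \emph{moderate} if $\xi_n\to0$ and $\sqrt n\,\xi_n\to\infty$. For such a sequence,
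\begin{align}
\tfrac1n\log M^*\big(W_n,\e^{-n\xi_n^2}\big)&=C-\sqrt{2V_{\min}}\;\xi_n+o(\xi_n),\label{md1}\\
\tfrac1n\log M^*\big(W_n,1-\e^{-n\xi_n^2}\big)&=C+\sqrt{2V_{\max}}\;\xi_n+o(\xi_n).\label{md2}
\end{align}
For memoryless c-q channels this is due to Chubb, Tan and Tomamichel \cite{CTT17} and, below capacity, to Cheng and Hsieh \cite{CH18}. See \cite{AW14} for classical channels.

\subsection*{Channels with memory}

Capacity formulas are known for large classes of quantum channels with memory \cite{KW05,DD09}. The published refinements that we know of rely on additional structure. For classical channels they cover the Gilbert--Elliott channel \cite{PPV11}, additive Markov noise \cite{HW13}, and input-independent states known at both ends \cite{TT14}. Covariant c-q channels with memory are treated in \cite[Section 8]{JSCC}. In these cases symmetry or side information identifies the optimal input. Second order expansions for testing two given correlated states were obtained in \cite{DPR16} under an analyticity assumption.

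Rouz\'e and Datta \cite{RD18} took up the problem for c-q channels with a factorization property, having in mind finitely correlated outputs and Gibbs outputs. Their bounds are expressed through the single-letter channel $W_1$, and such bounds cannot determine $C$. Consider, for instance, the binary channel that adds stationary Markov noise which changes value with probability $1/3$. It satisfies both of their factorization properties. The channel $W_1$ has capacity zero, while $C=\log2-h(1/3)>0$, with $h$ the binary entropy. In particular, the single-letter converse in Proposition 6(ii) of the arXiv version of \cite{RD18} does not hold as stated.

The main obstacle in the general case is the optimal output state. It is a mixture over an unknown input process, and it need not inherit any mixing property from the channel. Nevertheless, the dispersion depends on the fluctuations of its logarithm, which does not commute with the outputs. Passing to independent blocks does not remove the difficulty. For \eqref{normal} the blocks have to be longer than $\sqrt n$, and the types and nets used in memoryless converses are then far too numerous.

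\subsection*{Our contribution}

We prove \eqref{normal} for every c-q channel that is exponentially mixing in trace norm (Condition \ref{mix}). The dispersions are the extreme values of the information variance rate over stationary capacity-achieving inputs, and we show that this rate exists. Under the same condition we prove \eqref{md1} and \eqref{md2} whenever $\xi_n\log^5n\to0$. This covers $\xi_n=n^{-t}$ for all $0<t<1/2$. The restriction on $\xi_n$ is removed for forgetful finitely correlated channels and for Gibbs channels.

The proof has three steps.
\begin{enumerate}
\item A bounded differences inequality in the operator order (Theorem \ref{conc}) shows that the logarithm of \emph{any} slightly depolarized state concentrates in every output of the channel. This allows us to cut the channel inside a R\'enyi divergence at a small cost.
\item Two such reference states give almost the same information variance if both are close in relative entropy to the average output (Lemma \ref{stab}). We compare their imaginary powers, so no commutation is needed.
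\item Applying this at all dyadic scales shows that the variance of a nearly optimal input is determined by its short marginals (Proposition \ref{rigid}). This takes the place of types and nets.
\end{enumerate}

Several ingredients have classical or quantum precedents. Theorem \ref{conc} is modelled on McDiarmid's inequality \cite{M89}, and it uses gaps at all scales as in \cite{MPR09}. Related concentration results for quantum Lipschitz observables are in \cite{DMTL21,DR22}. Concentration of the logarithm of an output distribution is used for classical codes in \cite{PV14}. The separation of codewords into good and bad classes in the converse follows \cite{S62,TT15}.

\subsection*{Layout of the paper}

Section \ref{sec:not} collects notation and known results. Section \ref{sec:main} defines the channels and states Theorems \ref{thmV} and \ref{main}. The concentration inequality is proved in Section \ref{sec:conc} and applied to R\'enyi divergences in Section \ref{sec:cut}. Sections \ref{sec:disp} and \ref{sec:code} prove the two theorems. The appendices treat the two families of examples.

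\section{Notations and Definitions}\label{sec:not}

\subsection*{Divergences and hypothesis testing}

Hilbert spaces are finite-dimensional, logarithms are natural, and $\cD(\cH)$ is the set of states on $\cH$. Let $\rho=\sum_ir_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_jq_j|f_j\rangle\langle f_j|$ be states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Their \emph{log-likelihood variable} $Z$ takes the value $\log(r_i/q_j)$ with probability $r_i|\langle e_i,f_j\rangle|^2$. Its law is the spectral measure, in the vector $\rho^{1/2}$, of minus the logarithm of the relative modular operator. We have $\EE\,\e^{-Z}\le1$. The mean of $Z$ is the relative entropy $D(\rho\|\sigma)$, and its variance is
\[
V(\rho\|\sigma)=\big\|\big(\log\rho-\log\sigma-D(\rho\|\sigma)\big)\rho^{1/2}\big\|_2^2 .
\]

Let $D_H^\eps(\rho\|\sigma)=-\log\min\{\tr\sigma T:0\le T\le\II,\ \tr\rho T\ge1-\eps\}$, and let $q(\eps)=\inf\{t:\PP(Z\le t)\ge\eps\}$. For $0<\eta<1-\eps$,
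\begin{align}\label{quantile}
q(\eps)\le D_H^\eps(\rho\|\sigma)\le q(\eps+\eta)+\log(4/\eta^2).
\end{align}
The lower bound comes from Li's test \cite{L14}, see \cite[Proposition 1]{DPR16}. The upper bound follows from $\tr\rho(\II-T)+\gamma\tr\sigma T\ge\EE(1+\e^Z/\gamma)^{-1}$ \cite{JOPS12} with $\gamma=2\e^{q(\eps+\eta)}/\eta$.

We use two R\'enyi divergences. The Petz divergence is
\[
D_{1+s}(\rho\|\sigma)=\tfrac1s\log\tr\rho^{1+s}\sigma^{-s}=\tfrac1s\log\EE\,\e^{sZ}.
\]
For $|s|\le1/4$ we write $\sD_s$ for the sandwiched divergence of order $\alpha=1/(1-s)$. If $\Psi$ purifies $\rho$, then \cite{MDSFT13}
\begin{align}\label{var}
\sD_s(\rho\|\sigma)=\tfrac1s\log\big\|\sigma^{-s/2}\rho\,\sigma^{-s/2}\big\|_\alpha=\sup_\tau\tfrac1s\log\langle\Psi,(\sigma^{-s}\otimes\tau^s)\Psi\rangle,
\end{align}
where $\tau$ runs over the faithful states of the purifying system. Both divergences are additive, are nondecreasing in $s$, and equal $D$ at $s=0$. If $\sigma\le c\sigma'$, replacing $\sigma$ by $\sigma'$ increases them by at most $\log c$. Taking for $\tau$ the marginal of $\Psi$, and using the Araki--Lieb--Thirring inequality for the other direction, gives
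\begin{align}\label{sand}
D_{1+s}\le\sD_s\le D_{1+s/(1-s)} .
\end{align}

\subsection*{Classical-quantum channels}

A c-q channel is a continuous map $W$ from a compact metric space into $\cD(\cH)$. A code consists of inputs $x_1,\dots,x_M$ and a POVM $\{T_i\}$. Its error is $1-\frac1M\sum_i\tr W(x_i)T_i$. For an input distribution $P$, let $W(P)=\EE_PW(x)$ and $I(P,W)=\EE_PD(W(x)\|W(P))$. For every state $\sigma$,
\begin{align}\label{golden}
\EE_PD(W(x)\|\sigma)=I(P,W)+D(W(P)\|\sigma).
\end{align}
The function $I(\cdot,W)$ is concave and weakly continuous. If $P^*$ maximizes it over a compact convex set $\mathcal P$, the first order optimality condition reads
\begin{align}\label{centre}
\EE_PD(W(x)\|W(P^*))\le I(P^*,W)\qquad\text{for all }P\in\mathcal P.
\end{align}
When $\mathcal P$ consists of all distributions, $P^*$ can be chosen with finite support, and $D(W(x)\|W(P^*))=I(P^*,W)$ on that support (see \cite{TT15}).

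For finitely supported $P$ put $\rho_P=\sum_xP(x)|x\rangle\langle x|\otimes W(x)$. We regard $P$ as a diagonal state. Wang and Renner \cite{WR12} proved that, for $0<\eta<\eps$,
\begin{align}\label{WR}
\log M^*(W,\eps)\ge D_H^{\eps-\eta}(\rho_P\|P\otimes W(P))-\log(4/\eta^2).
\end{align}
The R\'enyi information $\sI_s(P,W)=\inf_\sigma\sD_s(\rho_P\|P\otimes\sigma)$ is additive for product inputs to product channels \cite{HT16}. It satisfies
\begin{align}\label{sandI}
D_{1+s/(1+s)}(\rho_P\|P\otimes W(P))\le\sI_s(P,W)\le D_{1+s/(1-s)}(\rho_P\|P\otimes W(P)).
\end{align}
This follows from \eqref{sand} and the inequality $D_{2-1/\alpha}(\rho_P\|P\otimes W(P))\le\inf_\sigma D_\alpha(\rho_P\|P\otimes\sigma)$ of \cite{TBH14}. The latter is stated there for conditional entropies, which is the case of uniform $P$. Repeating letters and passing to a limit gives the general case.

\section{Channels with memory and main results}\label{sec:main}

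Fix a compact metric space $\cX$, for example a finite set, and a Hilbert space $\cH$ of dimension $d$. A \emph{channel with memory} is a sequence of c-q channels $W_n:\cX^n\to\cD(\cH^{\otimes n})$. The tensor factors are called \emph{sites}.

\begin{condition}[Exponential mixing]\label{mix}
There are $K_0,c>0$ such that, for all $n_1,n_2\ge1$, $g\ge0$, $x\in\cX^{n_1}$ and $y\in\cX^{n_2}$,
\[
\big\|\tr_G\big[W_{n_1+n_2}(xy)-W_{n_1}(x)\otimes W_{n_2}(y)\big]\big\|_1\le\delta(g):=K_0\e^{-cg},
\]
where $G$ is the set of sites $i$ with $n_1-g<i\le n_1+g$.
\end{condition}

The next condition is optional. It is the two-sided factorization property of \cite{HMO07,RD18}, imposed at every bond.

\begin{condition}[Factorization]\label{fact}
There is $R\ge1$ such that, for all $n_1,n_2,x,y$,
\[
R^{-1}\,W_{n_1}(x)\otimes W_{n_2}(y)\le W_{n_1+n_2}(xy)\le R\,W_{n_1}(x)\otimes W_{n_2}(y).
\]
\end{condition}

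\begin{example}[Forgetful finitely correlated channels]\label{fcc}
Let $\cK$ be a memory system with initial state $\tau_0$. Let $\mathcal E_x$ be a quantum channel from $\cK$ to $\cH\otimes\cK$, depending continuously on $x\in\cX$, and set
\[
W_n(x)=\tr_\cK\,\mathcal E_{x_n}\circ\dots\circ\mathcal E_{x_1}(\tau_0).
\]
Write $T_x=\tr_\cH\circ\,\mathcal E_x$. We call the channel \emph{forgetful} if, for some $g$, the supremum of $\frac12\|T_{x_g}\cdots T_{x_1}(\tau-\tau')\|_1$ over all inputs and all states $\tau,\tau'$ is less than $1$. This supremum is submultiplicative in $g$, and $\cK$ is finite-dimensional. Hence, with $\mathcal R$ the map that resets the memory to $\tau_0$,
\begin{align}\label{forget}
\|T_{x_g}\cdots T_{x_1}(\mathrm{id}-\mathcal R)\|_\diamond\le K_0\e^{-cg}\qquad\text{for all }g.
\end{align}
Cutting the channel amounts to inserting $\mathcal R$, so Condition \ref{mix} holds. By taking $\cX$ to be a set of density matrices, one obtains every forgetful quantum memory channel of \cite{KW05} used with product-state codewords.
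\end{example}

\begin{example}[Gibbs channels]\label{gibbs}
Let $h$ be a continuous map from $\cX^r$ to the self-adjoint operators on $\cH^{\otimes r}$. Set $H_n(x)=\sum_{i=1}^{n-r+1}h(x_i,\dots,x_{i+r-1})$, where the $i$-th term acts on the sites $i,\dots,i+r-1$. For any $0\le\beta<\infty$, the states $W_n(x)=\e^{-\beta H_n(x)}/\tr\e^{-\beta H_n(x)}$ satisfy Conditions \ref{mix} and \ref{fact}. See Appendix \ref{app:gibbs}.
\end{example}

Let $\chi_n=\max_PI(P,W_n)$. For a stationary probability measure $\mu$ on $\cX^{\mathbb N}$, let $\mu_n$ be its marginal on $n$ consecutive letters.

\begin{theorem}[Capacity and variance rate]\label{thmV}
Assume Condition \ref{mix}. There is a constant $C$ with $\chi_n=nC+O(\log^4n)$. The set $\Pi$ of stationary measures with $\frac1nI(\mu_n,W_n)\to C$ is nonempty and weakly compact. For $\mu\in\Pi$ the limit
\[
V(\mu)=\lim_{n\to\infty}\tfrac1n\,\EE_{\mu_n}V\big(W_n(x)\|W_n(\mu_n)\big)
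\]
exists and is finite, and $V$ is continuous on $\Pi$.
\end{theorem}

Define $V_{\min}=\min_\Pi V$ and $V_{\max}=\max_\Pi V$. Set $V_\eps=V_{\min}$ for $\eps\le1/2$ and $V_\eps=V_{\max}$ otherwise. The value $0$ is allowed.

\begin{theorem}[Second order and moderate deviation expansion]\label{main}
Assume Condition \ref{mix}. Let $\eps_n\in(0,1)$ and $a_n=(1+|\Phi^{-1}(\eps_n)|)/\sqrt n$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $a_n\log^5n\to0$;
\item[(ii)] $a_n\to0$, and the channel either satisfies Condition \ref{fact} or is a forgetful finitely correlated channel.
\end{itemize}
Then
\[
\log M^*(W_n,\eps_n)=nC+\sqrt{nV_{\eps_n}}\;\Phi^{-1}(\eps_n)+o(na_n).
\]
\end{theorem}

A constant sequence $\eps_n$ gives \eqref{normal}. Since $\Phi^{-1}(\e^{-n\xi_n^2})\sim-\sqrt{2n}\,\xi_n$, we also obtain \eqref{md1} and \eqref{md2}, for $\xi_n\log^5n\to0$ in case (i) and for every moderate sequence in case (ii).

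Condition \ref{mix} is assumed in Sections \ref{sec:conc}--\ref{sec:code}. The letter $K$ denotes constants that depend only on the channel and may change from line to line. We abbreviate
\[
\Lambda_m=\log(\e m),\qquad\lambda_m=\log(2d^2m^4),\qquad w_m=(m\Lambda_m^3)^{1/2}.
\]

\section{Concentration via operator means}\label{sec:conc}

\subsection{Regular operators}

Consider operators on a set of sites together with an arbitrary ancilla. For a state $\rho$ on some of the sites, let $\sE_\rho$ be the partial expectation, which averages over those sites and leaves the rest untouched. For a set $G$ of sites, let $\sT_G$ be the average over independent Haar-random unitary conjugations on the sites of $G$.

We call $X>0$ \emph{$\theta$-regular} if $UXU^*\le\e^\theta X$ for every unitary $U$ acting on a single site. This property is preserved by inversion, by tensor products, by $\sE_\rho$ and $\sT_G$, and by $X\mapsto AXA^*$ for invertible $A$ on the ancilla. By operator monotonicity, $X^s$ is $|s|\theta$-regular for $|s|\le1$. Moreover,
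\begin{align}\label{twirl}
\e^{-\theta|G|}X\le\sT_GX\le\e^{\theta|G|}X .
\end{align}

Depolarizing every site of a state with probability $p$ produces a $\log(d^2/p)$-regular state $X$. Indeed, $UXU^*\le d^2\,\sT_{\{i\}}X\le d^2p^{-1}X$ for $U$ acting on site $i$. For a state $\omega$ on $n$ sites, we write $\widehat\omega$ for the result with $p=1/(2n^4)$. Then
\begin{align}\label{hat}
\widehat\omega\text{ is $\lambda_n$-regular},\qquad\omega\le2\widehat\omega,\qquad\|\widehat\omega-\omega\|_1\le n^{-3},\qquad\|\log\widehat\omega\|\le Kn\Lambda_n .
\end{align}

\subsection{A bounded differences inequality}

A state is \emph{$m$-admissible} if it is a marginal of some $W_n(x)$ with $n\le m$, or of some $W_{n_1}(x)\otimes W_{n_2}(y)$ with $n_1+n_2\le m$.

\begin{theorem}\label{conc}
Under Condition \ref{mix}, every $m$-admissible state $\rho$ and every $\theta$-regular operator $X$ on its sites satisfy
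\[
\tr(\rho X)\,\tr(\rho X^{-1})\le\exp(K\theta^2m\Lambda_m).
\]
\end{theorem}

\begin{proof}
Let $\rho=W_n(x)$. For $n\ge2$, split $x$ into two halves of lengths $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\sE_1,\sE_2$ be the partial expectations in the outputs of the two halves, and let $G$ be as in Condition \ref{mix}. If $Y$ acts trivially on $G$, then for any ancilla
\begin{align}\label{cb}
\|\sE_\rho Y-\sE_1\sE_2Y\|\le\delta(g)\|Y\|.
\end{align}

\emph{Step 1: variances.} Consider self-adjoint $O$ with $\|UOU^*-O\|\le1$ for all single-site unitaries. Let $\kappa_n$ be the supremum of $\|\sE_\rho(O-\sE_\rho O)^2\|^{1/2}$ over all such $O$, all ancillas and all $x\in\cX^n$. We claim that $\kappa_n\le K\sqrt n$.

The expression $\|A\|_\rho=\|\sE_\rho A^*A\|^{1/2}$ is a seminorm bounded by $\|A\|$. Among ancilla operators $B$, the choice $B=\sE_\rho O$ minimizes $\|O-B\|_\rho$. Take $O'=\sT_GO$ and $B=\sE_1\sE_2O'$. Then $\|O-O'\|\le2g$ and $\|O'-B\|\le2n$. Orthogonality of martingale differences gives
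\[
\sE_1\sE_2(O'-B)^2=\sE_1\sE_2(O'-\sE_2O')^2+\sE_1(\sE_2O'-B)^2\le\kappa_{n_2}^2+\kappa_{n_1}^2 .
\]
By \eqref{cb}, therefore, $\kappa_n\le(\kappa_{n_1}^2+\kappa_{n_2}^2)^{1/2}+2g+2n\sqrt{\delta(g)}$. With $g=\lceil K\Lambda_n\rceil$ this yields
\[
\kappa_n/\sqrt n\le\max_i\kappa_{n_i}/\sqrt{n_i}+K\Lambda_n/\sqrt n .
\]
The last term is summable along successive halvings, and $\kappa_1\le2$. The claim follows.

Now let $c_n$ be the least constant such that
\begin{align}\label{AH}
\sE_\rho X\le\e^{c_n}(\sE_\rho X^{-1})^{-1}
\end{align}
for all $x\in\cX^n$, all ancillas and all $\theta$-regular $X$. The inequality is invariant under conjugation by invertible ancilla operators. By \eqref{twirl}, $c_n\le2n\theta$, so we may assume $\theta\le1$.

\emph{Step 2: $n\theta\le1$.} Normalize $X$ so that $\sE_\rho X=\II$. By \eqref{twirl}, $\e^{-2}\le X\le\e^2$, and so $\|UXU^*-X\|\le K\theta$. From $X^{-1}=\II-(X-\II)+(X-\II)X^{-1}(X-\II)$ and Step 1 we get $\sE_\rho X^{-1}\le1+K\theta^2n$. Hence $c_n\le K\theta^2n$.

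\emph{Step 3: $n\theta>1$.} Inequality \eqref{AH} tensorizes. Indeed, $(\sE_2X^{-1})^{-1}$ is $\theta$-regular, so
\begin{align}\label{tensor}
\sE_1\sE_2X\le\e^{c_{n_2}}\,\sE_1\big[(\sE_2X^{-1})^{-1}\big]\le\e^{c_{n_1}+c_{n_2}}(\sE_1\sE_2X^{-1})^{-1}.
\end{align}
Normalize $X$ so that $\e^{-n\theta}\le X\le\e^{n\theta}$, and put $X'=\sT_GX$. By \eqref{twirl} and \eqref{cb},
\[
\sE_\rho X^{\pm1}\le\e^{2\theta g}\big(1+\delta(g)\e^{2n\theta}\big)\,\sE_1\sE_2X'^{\pm1}.
\]
Choose $g=\lceil K(n\theta+\Lambda_n)\rceil$ so that $\delta(g)\e^{2n\theta}\le1/n\le\theta$. Applying \eqref{tensor} to $X'$ gives
\[
\frac{c_n}{n\theta^2}\le\max_i\frac{c_{n_i}}{n_i\theta^2}+K+\frac{K\Lambda_n}{n\theta}.
\]
After $O(\Lambda_n)$ halvings we reach Step 2, and the terms $1/(n\theta)$ encountered have a bounded sum. Thus $c_n\le K\theta^2n\Lambda_n$. Products of two outputs are covered by \eqref{tensor}, which holds for any $n_1,n_2$. Marginals are covered by extending $X$ by the identity.
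\end{proof}

\begin{remark}
A norm bound on $U(\log X)U^*-\log X$ would not suffice, even for product states. On $n$ qubits, let $O$ be the Hamming weight plus the operator that flips all qubits. Single-site unitaries change $O$ by a bounded amount. Yet in the state $|0\cdots0\rangle$ it takes a value close to $n$ with probability of order $n^{-2}$.
\end{remark}

\begin{corollary}\label{subg}
Let $\rho$ be $m$-admissible, let $\sigma$ be a $\lambda_m$-regular state on the same sites, and put $w=w_m$. With all divergences evaluated at $(\rho\|\sigma)$:
\begin{itemize}
\item[(a)] $\tr\rho(\log\sigma-\tr\rho\log\sigma)^4\le Kw^4$ and $V\le Kw^2$;
\item[(b)] $|\sD_s-D|\le1+K|s|w^2$ for $|s|\le1/5$;
\item[(c)] both $D_{1+s}$ and $\sD_s$ equal $D+\frac s2V+O(s^2w^3)$ for $|s|\le1/(16w)$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem \ref{conc} to $\sigma^t$, and bound the second factor from below by Jensen's inequality. This gives
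\begin{align}\label{mgf}
\log\tr\rho\sigma^t\le t\tr\rho\log\sigma+Kt^2w^2\qquad(|t|\le1).
\end{align}
The same bound holds with $\widehat\rho$ in place of $\sigma$. For $0<t\le1/2$,
\[
\tr\rho^{1+t}\le2^t\tr\rho\,\widehat\rho^{\,t},\qquad\tr\rho^{1-t}\le\big(\tr\rho\,\widehat\rho^{\,-t/(1-t)}\big)^{1-t}.
\]
The first inequality follows from $\rho\le2\widehat\rho$. For the second, pinch $\rho$ in an eigenbasis of $\widehat\rho$, which can only increase the left side, and use H\"older's inequality. Since $0\le D(\rho\|\widehat\rho)\le\log2$, we obtain
\[
\log\tr\rho^{1+t}\le t\tr\rho\log\rho+|t|+Kt^2w^2\qquad(|t|\le1/2).
\]
By Cauchy--Schwarz, $(\EE\,\e^{sZ})^2\le\tr\rho^{1+2s}\,\tr\rho\sigma^{-2s}$. Hence
\[
0\le\log\EE\,\e^{s(Z-D)}\le|s|+Ks^2w^2\qquad(|s|\le1/4).
\]
With \eqref{sand} this proves (b). It also gives $\EE\,\e^{|Z-D|/(4w)}\le K$. This bound and \eqref{mgf} at $t=\pm1/w$ imply (a). Taylor's formula and \eqref{sand} then give (c).
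\end{proof}

\section{Factorization of R\'enyi divergences}\label{sec:cut}

\subsection{A single cut}

\begin{proposition}\label{cut}
Let $n=n_1+n_2\le m$ and $W'=W_{n_1}\otimes W_{n_2}$. Let $\sigma$ be a $\lambda_m$-regular state on $n$ sites, $x\in\cX^n$ and $|s|\le1/10$. Then
\begin{align}
|\sD_s(W_n(x)\|\sigma)-\sD_s(W'(x)\|\sigma)|&\le K\Lambda_m^4(1+s^2m),\label{cutD}\\
|\sI_s(P,W_n)-\sI_s(P,W')|&\le K\Lambda_m^4(1+s^2m),\label{cutI}\\
|V(W_n(x)\|\sigma)-V(W'(x)\|\sigma)|&\le Km^{3/4}\Lambda_m^6 .\label{cutV}
\end{align}
In \eqref{cutI}, $P$ is finitely supported, or arbitrary if $s=0$, in which case $\sI_0=I$.
\end{proposition}

\begin{proof}
By Corollary \ref{subg}(b), it suffices to prove \eqref{cutD} for $|s|\ge1/(10m)$. Put $w=w_m$, and let $G$ be a gap around the cut as in Condition \ref{mix}.

First we trace out $G$. For every state $\rho$,
\begin{align}\label{traceout}
|\sD_s(\rho\|\sigma)-\sD_s(\tr_G\rho\|\sigma')|\le K\Lambda_mg,\qquad\text{where }\sigma'=\tr_G\sigma .
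\end{align}
To see this, replace $\sigma$ by $\sT_G\sigma=\sigma'\otimes d^{-|G|}\II$ using \eqref{twirl}. By the first formula in \eqref{var}, the remaining difference is $|G|\log d-H_\alpha(A)+H_\alpha(\tr_GA)$. Here $H_\alpha$ is the R\'enyi entropy, and $A$ is the state proportional to $\sigma'^{-s/2}\rho\,\sigma'^{-s/2}$. The two entropies differ by at most $|G|\log d$ \cite{vDH02}.

By Condition \ref{mix} and Uhlmann's theorem, $\tr_GW_n(x)$ and $\tr_GW'(x)$ have purifications $\Psi,\Psi'$ with $\|\Psi-\Psi'\|\le\sqrt{\delta(g)}$. Consider the four suprema \eqref{var} for these two vectors and the parameters $s$ and $2s$, with reference state $\sigma'$. Choose a state within $1$ of each supremum, and let $\tau$ be the average of the four. By operator monotonicity, $\tau$ is within $1+\log4<3$ of all four suprema.

Put $Y=\sigma'^{-s}\otimes\tau^s$, $y=\langle\Psi,Y\Psi\rangle$ and $y'=\langle\Psi',Y\Psi'\rangle$. Corollary \ref{subg}(b) applies to the traced states and gives
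\[
\|Y\Psi\|/y\le\exp\big(|s|\,(|\sD_{2s}-\sD_s|+3)\big)\le\e^{K(1+s^2w^2)},
\]
and likewise for $\Psi'$. Therefore
\[
|y-y'|\le\|\Psi-\Psi'\|\,(\|Y\Psi\|+\|Y\Psi'\|)\le\sqrt{\delta(g)}\,\e^{K(1+s^2w^2)}(y+y').
\]
For $g=\lceil K(\Lambda_m+s^2w^2)\rceil$ with $K$ large, the right side is at most $|s|(y+y')$. Then $|\log(y/y')|\le3|s|$, so the divergences of the traced states differ by a bounded amount. Together with \eqref{traceout} this proves \eqref{cutD}.

The quantity $\sD_s(\rho_P\|P\otimes\sigma)$ is an exponential mean of the numbers $\sD_s(W(x)\|\sigma)$. Replacing $\sigma$ by $\widehat\sigma$ increases it by at most $\log2$. Thus \eqref{cutD} implies \eqref{cutI}.

Finally, subtract \eqref{cutD} at $0$ from \eqref{cutD} at $s=m^{-1/4}/(16w)$, and use Corollary \ref{subg}(c). The left side of \eqref{cutV} is at most $K(\Lambda_m^4/s+sw^3)\le Km^{3/4}\Lambda_m^6$.
\end{proof}

\subsection{Cutting into blocks}

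We iterate Proposition \ref{cut} along the following partitions. Let $1\le b\le n$ and $-b<t\le0$ be integers. For $m=b,2b,4b,\dots$, let $\cJ_m$ be the partition of $\{1,\dots,n\}$ obtained by cutting after each site in $t+m\mathbb Z$. It is trivial once $m\ge2n$, so only $m<4n$ matters. For such $m$ it has at most $6n/m$ intervals, each of length at most $m$. The partition $\cJ_{m/2}$ cuts each of them at most once. The errors in \eqref{cutD} or \eqref{cutI}, summed over all cuts that lead to $\cJ_b$, are therefore at most
\begin{align}\label{total}
Kn\big(\Lambda_b^4/b+s^2\Lambda_n^5\big).
\end{align}
The factor $\Lambda_n^5$ is the reason for assumption (i) of Theorem \ref{main}. The next lemma avoids it in case (ii).

\begin{lemma}\label{many}
Suppose that the channel satisfies Condition \ref{fact}, or is forgetful and finitely correlated. Let $W'$ be the product channel obtained by cutting $W_n$ at $j\ge1$ bonds. For all sufficiently small $s\ne0$ and every $|s|^{-1/2}$-regular state $\sigma$,
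\[
|\sD_s(W_n(x)\|\sigma)-\sD_s(W'(x)\|\sigma)|\le K(j/|s|+ns^2).
\]
The same bound holds for $|\sI_s(P,W_n)-\sI_s(P,W')|$.
\end{lemma}

\begin{proof}
Under Condition \ref{fact}, the first bound follows because the Schatten norm or quasi-norm in \eqref{var} is monotone and homogeneous in $\rho$. The other case is treated in Appendix \ref{app:forget}. For $\sI_s$, depolarize every site of $\sigma$ with probability $s^2$. This makes it $|s|^{-1/2}$-regular at a cost of at most $2ns^2$.
\end{proof}

We now fix the block length. Let $a=a_n$ be as in Theorem \ref{main}, and set
\begin{align}\label{scales}
L=\big\lfloor n/\lceil na^{3/2}\rceil\big\rfloor,\qquad k=\lfloor n/L\rfloor .
\end{align}
Since $n^{-1/2}\le a\to0$, we have $L\sim a^{-3/2}$, $aL\sim L^{1/3}$ and $aw_L\to0$. The number of leftover sites is $n-kL\le na^{3/2}=o(na)$.

Write $x^{(1)},\dots,x^{(k)}$ for the blocks of $x\in\cX^n$. For a state $\sigma$ on $L$ sites, let $\sigma^{[n]}$ be $\sigma^{\otimes k}$ completed by the maximally mixed state. For a distribution $P$ on $\cX^L$, let $P^{[n]}$ be $P^{\otimes k}$ completed by a fixed word.

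\begin{proposition}\label{blocks}
Under the assumptions of Theorem \ref{main}, fix $u\ne0$ and put $s=ua$. Then
\begin{align*}
\sD_s\big(W_n(x)\|\sigma^{[n]}\big)&=\sum_{i=1}^k\sD_s\big(W_L(x^{(i)})\|\sigma\big)+o(na),\\
\sI_s\big(P^{[n]},W_n\big)&=k\,\sI_s(P,W_L)+o(na),
\end{align*}
uniformly in $x$, in $\lambda_L$-regular states $\sigma$ and in finitely supported $P$.
\end{proposition}

\begin{proof}
In case (i), make the cuts above with $b=L$ and $t=0$, and use additivity after each cut. The total error \eqref{total} is $O\big(na(a^{1/2}\Lambda_L^4+a\Lambda_n^5)\big)=o(na)$.

In case (ii), first cut at the multiples of $L^2$. There are at most $n/L^2$ of them, so the cost is $O(na^2)$ by Lemma \ref{many}. Then proceed as before inside each piece. The factor $a\Lambda_n^5$ is replaced by $a\Lambda_{L^2}^5$, which tends to $0$.

In both cases the leftover sites contribute between $0$ and $(n-kL)\log d$.
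\end{proof}

\section{The dispersion of a channel with memory}\label{sec:disp}

\subsection{Stability of the information variance}

\begin{lemma}\label{stab}
Let $n\le m$, let $P$ be a distribution on $\cX^n$, and put $\omega=W_n(P)$. Let $\sigma_1,\sigma_2$ be $\lambda_m$-regular states with $D(\omega\|\sigma_j)\le\Delta$ for $j=1,2$. Then
\[
\EE_P\big|V(W_n(x)\|\sigma_1)-V(W_n(x)\|\sigma_2)\big|\le Kw_m^{5/3}(1+\Delta)^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $w=w_m$. By Corollary \ref{subg}(a) we may assume $1+\Delta\le w$. Let $0<t\le1/w$, and let $Z_j$ be the log-likelihood variable of $(\omega,\sigma_j)$. Since $\EE\,\e^{-Z_j}\le1$, we have $\EE|Z_j|\le\Delta+2$. Expanding in the two eigenbases gives
\[
\big\|\sigma_j^{it}\omega^{1/2}-\omega^{1/2+it}\big\|_2^2=\EE|\e^{itZ_j}-1|^2\le2t(\Delta+2).
\]
Write $\Omega=W_n(x)^{1/2}$ and $e(x)=\|(\sigma_1^{it}-\sigma_2^{it})\Omega\|_2$. The square of $e(x)$ is linear in $W_n(x)$, so
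\begin{align}\label{cocycle}
\EE_P\,e(x)^2=\big\|(\sigma_1^{it}-\sigma_2^{it})\omega^{1/2}\big\|_2^2\le8t(\Delta+2).
\end{align}

Now fix $x$. Let $h_j=\tr W_n(x)\log\sigma_j$ and $A_j=(\log\sigma_j-h_j)\Omega$. In the Hilbert--Schmidt inner product, $A_j$ is orthogonal to the unit vector $\Omega$. Corollary \ref{subg}(a) gives $\|A_j\|_2\le Kw$ and
\[
\big\|\sigma_j^{it}\Omega-\e^{ith_j}(\Omega+itA_j)\big\|_2\le Kt^2w^2 .
\]
Take the difference for $j=1,2$, and separate the components parallel and orthogonal to $\Omega$. We find that both
\[
|\e^{ith_1}-\e^{ith_2}|\qquad\text{and}\qquad t\,\|\e^{ith_1}A_1-\e^{ith_2}A_2\|_2
\]
are at most $e(x)+Kt^2w^2$. As $t\|A_2\|_2\le K$, it follows that $\|A_1-A_2\|_2\le K(e(x)/t+tw^2)$.

By the triangle inequality, the square roots of the two variances differ by at most $\|A_1-A_2\|_2$. Each of these square roots is at most $Kw$. By \eqref{cocycle}, the left side of the lemma is thus at most $Kw\big(\sqrt{(1+\Delta)/t}+tw^2\big)$. Choose $t=(1+\Delta)^{1/3}w^{-4/3}$.
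\end{proof}

\subsection{Nearly optimal inputs}

From now on, $\sigma_n$ denotes $\widehat\omega$ for $\omega$ the optimal output state of $W_n$. Define
\[
v_n(x)=V(W_n(x)\|\sigma_n).
\]
This is a continuous function with $0\le v_n\le Kw_n^2$. By \eqref{centre} and \eqref{hat},
\begin{align}\label{radius}
D(W_n(x)\|\sigma_n)\le\chi_n+\log2\qquad\text{for all }x\in\cX^n .
\end{align}
For a product of two c-q channels, $I(P,\cdot)$ is at most the sum of the informations of the marginals of $P$, with equality for product inputs. So \eqref{cutI} at $s=0$ gives, for $n=n_1+n_2$ and $P$ with marginals $P_1,P_2$,
\begin{align}\label{subadd}
I(P,W_n)\le I(P_1,W_{n_1})+I(P_2,W_{n_2})+K\Lambda_n^4,\qquad|\chi_n-\chi_{n_1}-\chi_{n_2}|\le K\Lambda_n^4 .
\end{align}

We call a distribution $P$ on $\cX^n$ \emph{nearly optimal} if $I(P,W_n)\ge\chi_n-n^{2/5}$. Let $\bar P_b$ be the average of its marginals on the $n-b+1$ intervals of length $b$.

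\begin{proposition}\label{rigid}
If $P$ is nearly optimal and $n\ge2b$, then
\[
I(\bar P_b,W_b)\ge\chi_b-Kb^{2/5},\qquad\Big|\tfrac1n\EE_Pv_n-\tfrac1b\EE_{\bar P_b}v_b\Big|\le Kb^{-1/31}+\frac{K_b}n,
\]
where $K_b$ depends only on $b$ and on the channel.
\end{proposition}

\begin{proof}
For an interval $J$, let $P_J$ be the marginal of $P$ on $J$, and put
\[
\Delta_J=\chi_{|J|}-I(P_J,W_{|J|})\ge0,\qquad v_J=\EE_{P_J}v_{|J|}.
\]
Suppose that $|J|\le m$ and that $J$ is cut into $J'$ and $J''$. By \eqref{subadd}, $\Delta_{J'}+\Delta_{J''}\le\Delta_J+K\Lambda_m^4$. For the partitions $\cJ_m$ of Section \ref{sec:cut}, with $m<4n$, this gives
\begin{align}\label{defsum}
\sum_{J\in\cJ_m}\Delta_J\le n^{2/5}+K\frac nm\Lambda_m^4\le K\frac nm\,m^{2/5}.
\end{align}

Next, $W_{|J|}(P_J)$ has relative entropy at most $\Delta_J+K\Lambda_m^4$ with respect to each of the states $\sigma_{|J|}$ and $\sigma_{|J'|}\otimes\sigma_{|J''|}$. For the first this follows from \eqref{golden} and \eqref{radius}. For the second use also \eqref{cutD} at $s=0$ and \eqref{subadd}. We change the reference state by Lemma \ref{stab}, cut the output by \eqref{cutV}, and use additivity of the variance. The result is
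\[
|v_J-v_{J'}-v_{J''}|\le Km^{5/6}\Lambda_m^6(1+\Delta_J)^{1/3}.
\]
By \eqref{defsum} and concavity, the sum of these errors over $J\in\cJ_m$ is at most
\[
K\frac nm\,m^{5/6+2/15}\Lambda_m^6=Kn\,m^{-1/30}\Lambda_m^6 .
\]
Summing over $m=2b,4b,\dots$ yields
\begin{align}\label{vsum}
\Big|\EE_Pv_n-\sum_{J\in\cJ_b}v_J\Big|\le Knb^{-1/31}.
\end{align}

Finally, average over the $b$ values of the shift $t$. Every interval of length $b$ occurs for exactly one shift, and each partition has at most two shorter intervals. Then \eqref{vsum} gives the second claim. Inequality \eqref{defsum} with $m=b$ and the concavity of $I$ give the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmV}]
By \eqref{subadd}, the limit $\lim_j2^{-j}\chi_{2^jn}$ exists, is within $K\Lambda_n^4$ of $\chi_n$, and is additive in $n$. Hence it equals $nC$ for a constant $C$. Doubling in the first inequality of \eqref{subadd} shows that a stationary $\mu$ belongs to $\Pi$ if and only if
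\begin{align}\label{Pi}
I(\mu_n,W_n)\ge\chi_n-K\Lambda_n^4\qquad\text{for all }n .
\end{align}
So $\Pi$ is closed, and therefore compact.

Take any nearly optimal distributions $P^{(n)}$ along a sequence $n\to\infty$. Along a subsequence, $\bar P^{(n)}_b$ converges for every $b$. Both $b$-letter marginals of $\bar P^{(n)}_{b+1}$ are within $O(1/(n-b))$ of $\bar P^{(n)}_b$. The limits are thus the marginals of a stationary measure, which lies in $\Pi$ by Proposition \ref{rigid}. In particular $\Pi\ne\emptyset$.

Let $\mu\in\Pi$. By \eqref{Pi}, Proposition \ref{rigid} applies to $P=\mu_n$ for large $n$, and $\bar P_b=\mu_b$. Hence $\frac1n\EE_{\mu_n}v_n$ has a finite limit $V(\mu)$, and
\begin{align}\label{rate}
\big|V(\mu)-\tfrac1b\EE_{\mu_b}v_b\big|\le Kb^{-1/31}.
\end{align}
As a uniform limit of continuous functions, $V$ is continuous on $\Pi$.

It remains to replace $\sigma_n$ by $\omega=W_n(\mu_n)$. We have $D(\omega\|\sigma_n)\le K\Lambda_n^4$ and $D(\omega\|\widehat\omega)\le\log2$. By Lemma \ref{stab}, replacing $\sigma_n$ by $\widehat\omega$ changes the mean variance by $o(n)$. The log-likelihood variable $Z$ of $(\omega,\widehat\omega)$ satisfies $\EE\,\e^Z\le2$ and $\EE\,\e^{-Z}\le1$, so
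\[
\EE_{\mu_n}\big\|(\log\omega-\log\widehat\omega)W_n(x)^{1/2}\big\|_2^2=\EE Z^2\le K.
\]
Passing from $\widehat\omega$ to $\omega$ therefore changes the square root of the mean variance by a bounded amount.
\end{proof}

\begin{corollary}\label{range}
Let $\zeta>0$. For all large $n$, every nearly optimal $P$ on $\cX^n$ satisfies
\[
V_{\min}-\zeta<\tfrac1n\EE_Pv_n<V_{\max}+\zeta .
\]
\end{corollary}

\begin{proof}
From a sequence of counterexamples, extract a limit $\mu\in\Pi$ as in the preceding proof. Let $n\to\infty$ in Proposition \ref{rigid}, and then $b\to\infty$ using \eqref{rate}. This gives $\frac1n\EE_Pv_n\to V(\mu)$ along the subsequence, a contradiction.
\end{proof}

\section{Second order and moderate deviation analysis}\label{sec:code}

We now prove Theorem \ref{main}. Keep the notation \eqref{scales}, and put
\[
z_n=\Phi^{-1}(\eps_n),\qquad\eta_n=a\min(\eps_n,1-\eps_n).
\]
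Since $\min(\eps_n,1-\eps_n)\ge\e^{-Kna^2}$ and $na\ge1/a$, we have $\log(1/\eta_n)=o(na)$. It suffices to prove each bound along a further subsequence of an arbitrary subsequence, and we pass to subsequences freely.

\begin{lemma}\label{GE}
Let $\rho_n,\tau_n$ be states with $\operatorname{supp}\rho_n\subseteq\operatorname{supp}\tau_n$, and let $h_n\in\mathbb R$ and $v\ge0$. Suppose that, for every fixed $u\ne0$,
\begin{align}\label{cgf}
D_{1+ua}(\rho_n\|\tau_n)=h_n+\tfrac12uv\,na+o(na).
\end{align}
Then $D_H^{\eps_n\pm\eta_n}(\rho_n\|\tau_n)=h_n+\sqrt{nv}\,z_n+o(na)$.
\end{lemma}

\begin{proof}
The hypothesis says that the log-likelihood variables satisfy
\[
\log\EE\,\e^{ua(Z_n-h_n)}=na^2\big(u^2v/2+o(1)\big).
\]
If $z_n$ converges, so does $\sqrt n\,a$. Convergence of moment generating functions then shows that $(Z_n-h_n)/\sqrt n$ converges in law to $N(0,v)$.

If $z_n\to\pm\infty$, we apply the G\"artner--Ellis theorem. The variable $(Z_n-h_n)/(na)$ satisfies a large deviation principle with speed $na^2$ and rate $y^2/(2v)$. For $v=0$ the rate is infinite away from $0$. In this case $\log\min(\eps_n,1-\eps_n)\sim-na^2/2$.

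In both cases, the quantiles of $Z_n$ at all levels within $2\eta_n$ of $\eps_n$ equal $h_n+\sqrt{nv}\,z_n+o(na)$. Now use \eqref{quantile}.
\end{proof}

The changes of order in \eqref{sand} and \eqref{sandI} are $O(a^2)$, and R\'enyi divergences are monotone in the order. So it is enough to verify \eqref{cgf} for $\sD_{ua}$, for all $u\ne0$. For a pair $(\rho_P,P\otimes W(P))$ it is enough to verify it for $\sI_{ua}(P,W)$.

\subsection{Achievability}

Assume first that $\eps_n\le1/2$. Choose $\mu\in\Pi$ with $V(\mu)=v:=V_{\min}$, and let
\[
\cS=\{x\in\cX^L:v_L(x)\le\EE_{\mu_L}v_L+L^{9/10}\}.
\]
If $\eps_n>1/2$, take $V(\mu)=v:=V_{\max}$ and define $\cS$ by $v_L(x)\ge\EE_{\mu_L}v_L-L^{9/10}$. In either case $\cS$ is compact, and $0\le v_L\le Kw_L^2$ implies
\[
\mu_L(\cS)\ge L^{-1/10}/(K\Lambda_L^3).
\]
Let $\chi_\cS$ be the Holevo capacity of $W_L$ restricted to $\cS$. Conditioning on the event $x\in\cS$ gives
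\[
I(\mu_L,W_L)\le\log2+\mu_L(\cS)\chi_\cS+(1-\mu_L(\cS))\chi_L .
\]
By \eqref{Pi}, it follows that $\chi_\cS=LC+O(L^{1/5})$.

Let $P$ be a finitely supported optimal input for the channel $x\mapsto\widehat{W_L(x)}$ on $\cS$, and put $\omega=W_L(P)$. The divergence $D(\widehat{W_L(x)}\|\widehat\omega)$ is constant on the support of $P$. By \eqref{hat} and Fannes' inequality, the smoothing changes entropies, and expectations of $\log\widehat\omega$, by $O(1)$. Hence, for $x\in\operatorname{supp}P$,
\begin{align}\label{equal}
I(P,W_L)=LC+O(L^{1/5}),\qquad D(W_L(x)\|\widehat\omega)=LC+O(L^{1/5}).
\end{align}
In particular, $P$ is nearly optimal. The definition of $\cS$ bounds $\frac1L\EE_Pv_L$ on one side, and Corollary \ref{range} bounds it on the other. So it tends to $v$. Put $V_x=V(W_L(x)\|\widehat\omega)$. Lemma \ref{stab} with $\Delta=O(L^{1/5})$ gives $\EE_PV_x=Lv+o(L)$.

Let $s\sim ua$ with $u\ne0$ fixed. Both $L^{1/5}$ and $s^2w_L^3$ are $o(aL)$. By \eqref{equal} and Corollary \ref{subg}(c),
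\[
D_{1+s}(\rho_P\|P\otimes\widehat\omega)=LC+\tfrac1s\log\EE_P\,\e^{s^2V_x/2}+o(aL)=LC+\tfrac12uv\,aL+o(aL),
\]
where the last step uses $s^2V_x\le Ks^2w_L^2\to0$.

The same expansion holds for $\sI_{ua}(P,W_L)$. For the upper bound, take $\sigma=\widehat\omega$ and use \eqref{sand}. For the lower bound, use \eqref{sandI} and $\omega\le2\widehat\omega$. Proposition \ref{blocks} now gives
\[
\sI_{ua}\big(P^{[n]},W_n\big)=nC+\tfrac12uv\,na+o(na).
\]
By Lemma \ref{GE} and \eqref{WR} with $\eta=\eta_n$,
\[
\log M^*(W_n,\eps_n)\ge nC+\sqrt{nV_{\eps_n}}\,z_n+o(na).
\]

\subsection{Converse}

Fix $\zeta>0$, and consider the compact convex sets of distributions on $\cX^L$
\[
\mathcal P_-=\{P:\EE_Pv_L\le L(V_{\min}-\zeta)\},\qquad\mathcal P_+=\{P:\EE_Pv_L\ge L(V_{\max}+\zeta)\}.
\]
By Corollary \ref{range}, for large $L$ they contain no nearly optimal distribution. For each of them that is nonempty, \eqref{centre} and \eqref{hat} provide a $\lambda_L$-regular state $\sigma_\pm$ with
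\begin{align}\label{bad}
\EE_PD(W_L(x)\|\sigma_\pm)\le\chi_L-L^{2/5}+\log2\qquad\text{for all }P\in\mathcal P_\pm .
\end{align}
Sort the words $x\in\cX^n$ into three classes, according to whether the empirical distribution of $x^{(1)},\dots,x^{(k)}$ lies in $\mathcal P_-$, in $\mathcal P_+$, or in neither. Assign to these classes the reference states $\sigma=\sigma_-$, $\sigma_+$ and $\sigma_L$, respectively.

Take a code with $M=M^*(W_n,\eps_n)$ messages and error at most $\eps_n$. By Markov's inequality, at least $\eta_nM$ messages have error at most $\eps_n+\eta_n$. At least a third of them lie in one class. The POVM elements sum to the identity, so one of these messages, with codeword $x$ and POVM element $T$, has $\tr\sigma^{[n]}T\le3/(\eta_nM)$. Hence
\begin{align}\label{meta}
\log M\le D_H^{\eps_n+\eta_n}\big(W_n(x)\|\sigma^{[n]}\big)+o(na).
\end{align}

Suppose that $x$ lies in one of the first two classes. By \eqref{quantile}, Chernoff's bound and \eqref{sand}, the right side of \eqref{meta} is at most $\sD_a(W_n(x)\|\sigma^{[n]})+O(na)$. By Proposition \ref{blocks}, Corollary \ref{subg}(b) and \eqref{bad}, this is at most
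\[
k\big(\chi_L-L^{2/5}+K+Kaw_L^2\big)+O(na)\le nC-\tfrac12kL^{2/5}
\]
for large $n$. Here we used $aw_L^2\sim L^{1/3}\Lambda_L^3$ and $kL^{2/5}/(na)\sim L^{1/15}\to\infty$. This bound is stronger than the one required.

Suppose instead that $x$ lies in the third class. Along a subsequence, $\frac1{kL}\sum_iv_L(x^{(i)})$ converges to some $v\in[V_{\min}-\zeta,V_{\max}+\zeta]$. Proposition \ref{blocks} and Corollary \ref{subg}(c) give \eqref{cgf} for the pair $(W_n(x),\sigma_L^{[n]})$, with
\[
h_n=\sum_iD\big(W_L(x^{(i)})\|\sigma_L\big)\le k(\chi_L+\log2)\le nC+o(na).
\]
By Lemma \ref{GE} and \eqref{meta},
\[
\log M\le nC+\sqrt{nv}\,z_n+o(na)\le nC+\sqrt{nV_{\eps_n}}\,z_n+\sqrt\zeta\,na+o(na).
\]
Since $\zeta$ is arbitrary, the proof of Theorem \ref{main} is complete. \qed

\section{Summary and discussion}

Exponential mixing in trace norm is enough for the normal approximation \eqref{normal}, and for moderate deviations with $\xi_n=o(1/\log^5n)$. For forgetful finitely correlated channels and for Gibbs channels, the expansions hold in the whole moderate range. The dispersions are given by the memoryless formulas, with optimal input distributions replaced by optimal stationary processes. We never need those processes to be unique, Markov or mixing.

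In some cases the constants are familiar thermodynamic quantities. Suppose that the inputs apply single-site Weyl unitaries to the Gibbs state of a translation-invariant finite-range Hamiltonian $H_n$. This is a Gibbs channel for which $\sigma_n$ is maximally mixed and $v_n=\beta^2\operatorname{Var}(H_n)$. By \eqref{rate}, both dispersions equal the heat capacity per site.

Several questions remain open. Corollary \ref{range} uses compactness, so we obtain no rate for the remainder in Theorem \ref{main}. We do not know whether the restriction $a_n\log^5n\to0$ can be dropped under Condition \ref{mix} alone. Entangled codewords are not covered. Finally, the argument needs a cut to cost much less than the square root of the number of sites, and so it does not extend as it stands to lattices of dimension two or more.

\appendix

\section{Gibbs channels}\label{app:gibbs}

We verify Conditions \ref{mix} and \ref{fact} for Example \ref{gibbs}. Closely related statements are known \cite{HMO07,BCP22,BC25}. We give a proof by Araki's transfer operator method, because we need this particular form, uniformly in the input.

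We use the following estimate of Araki \cite{A69}, which does not require translation invariance (see \cite[Section 3]{BCP22}). Let $\gamma$ be the Gibbs state of a finite chain with bounded interactions of bounded range. Let $\gamma^0$ be the Gibbs state obtained by deleting the terms that cross one bond. Then $F=(\gamma^0)^{-1/2}\gamma^{1/2}$ satisfies $\|F^{\pm1}\|\le A$. Moreover, for every $u\ge0$, $F$ is within $A\e^{-u}$ of an operator supported within distance $u$ of the bond. The constant $A\ge1$ depends only on $\beta$, the range and the strength of the interaction. We enlarge $A$ so that the same bounds hold for a tensor product of two such operators.

Since $\gamma=(\gamma^0)^{1/2}FF^*(\gamma^0)^{1/2}$, Condition \ref{fact} holds with $R=A^2$.

For Condition \ref{mix}, let $\ell$ be a large even integer, to be chosen below. Let $\gamma_j$ be the product of the Gibbs states of the two intervals formed by the sites at distance greater than $j\ell$ from the cut. Thus $\gamma_0=W_{n_1}(x)\otimes W_{n_2}(y)$. For an operator $Y$ on these sites, put
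\[
|Y|_j=\sup_{u\ge0}\e^u\operatorname{dist}(Y,\mathcal A_{j,u}),
\]
where $\mathcal A_{j,u}$ is the algebra of the sites at distance in $(j\ell,j\ell+u]$. With constants $A_1,A_2$ to be chosen, let
\[
\mathcal C_j=\{Y\ge0:\ \tr\gamma_jY=1,\ \|Y\|\le A_1,\ |Y|_j\le A_2\}.
\]
An element $Y$ of $\mathcal C_j$ represents the state $\gamma_j^{1/2}Y\gamma_j^{1/2}$.

Write $\gamma_j^{1/2}=(\gamma_{j+1}\otimes\gamma')^{1/2}F$, where $\gamma'$ is the product of the Gibbs states of the next $\ell$ sites on each side. Tracing out those sites replaces $Y$ by
\[
\mathcal LY=\sE_{\gamma'}(FYF^*).
\]
Below we approximate operators by applying the maps $\sT_G$. These preserve positivity, do not increase norms, and lose at most a factor $2$ compared with the best approximation.

Let $Y\in\mathcal C_j$. Approximating $F$ to distance $u$ and $Y$ to distance $\ell+u$ gives
\[
|\mathcal LY|_{j+1}\le4A^2(A_1+A_2\e^{-\ell}).
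\]
Next approximate both to distance $\ell/2$, by $F'$ and $Y'\ge0$. These have disjoint supports, and $(2A)^{-2}\le F'F'^*\le A^2$ for large $\ell$. Up to an error $O((A_1+A_2)\e^{-\ell/2})$, the operator $\mathcal LY$ therefore lies between the scalars $(2A)^{-2}\tr\gamma'Y'$ and $A^2\tr\gamma'Y'$. Since $\tr\gamma_{j+1}\mathcal LY=1$, we conclude that for large $\ell$
\[
q\le\mathcal LY\le1/q,\qquad\text{where }q=1/(5A^4).
\]

Choose $A_1=2/q$ and $A_2=16A^2A_1$, and then $\ell$ large. The two estimates show that
\[
\mathcal LY=q\,\II+(1-q)Y^+\qquad\text{with }Y^+\in\mathcal C_{j+1}.
\]
So the difference of two states represented in $\mathcal C_j$ becomes $1-q$ times the difference of two states represented in $\mathcal C_{j+1}$. By Araki's estimate at the original cut, both $\gamma_0$ and $W_{n_1+n_2}(xy)$ are represented in $\mathcal C_0$. After tracing out $j\ell$ sites on each side, their trace norm distance is at most $2(1-q)^j$. This is Condition \ref{mix}. \qed

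\section{Proof of Lemma \ref{many} for forgetful channels}\label{app:forget}

Dilate each $\mathcal E_x$ to an isometry $\cK\to\cH\otimes\mathcal F\otimes\cK$, with $\mathcal F$ fixed. Prepare $j+1$ purified copies of $\tau_0$. Let $\Psi$ be obtained by running all $n$ steps on the first copy, and $\Psi'$ by using a new copy after every cut. These vectors purify $W_n(x)$ and $W'(x)$ on the same space. We treat each factor $\mathcal F$ and each purified copy as an additional site.

In \eqref{var}, depolarize each site of $\tau$ with probability $s^2$. This lowers either supremum by at most $Kns^2$. For small $s$, the operator $Y=\sigma^{-s}\otimes\tau^s$ is then $\theta$-regular with $\theta=|s|^{1/2}$. It suffices to show that, for every such $Y$,
\begin{align}\label{ratio}
\big|\log\langle\Psi,Y\Psi\rangle-\log\langle\Psi',Y\Psi'\rangle\big|\le Kj .
\end{align}
By \eqref{twirl}, we may assume that $Y$ acts trivially on the $j+1$ purified copies. The two expectations then differ only by $j$ resets of the memory.

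Let $Y_i$ be the pull-back of $Y$ through the steps $i+1,\dots,n$, without resets. It acts on the memory and on the sites produced in the first $i$ steps, and it is $\theta$-regular on those sites. We claim that there is $Z_i>0$, acting trivially on the memory, such that
\begin{align}\label{four}
Z_i\le Y_i\le4Z_i .
\end{align}
Fix $g$ such that the norm in \eqref{forget} is at most $1/12$, and let $s$ be so small that $\e^{4\theta g}\le2$. For $i\ge n-g$, the claim follows from \eqref{twirl}.

Suppose that it holds for $i+g$. Let $G$ be the $2g$ sites produced in the steps $i+1,\dots,i+g$. After conjugation by $(\sT_GZ_{i+g})^{-1/2}$, which acts only on earlier sites, we have $\II\le\sT_GY_{i+g}\le4\,\II$. The pull-back of $\sT_GY_{i+g}$ through these $g$ steps involves only the maps $T_x$. By \eqref{forget}, it is within $1/3$ of an operator $Z\ge\II$ that acts trivially on the memory. With \eqref{twirl} we obtain
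\[
\tfrac23\e^{-2\theta g}Z\le Y_i\le\tfrac43\e^{2\theta g}Z,
\]
which proves \eqref{four} for $i$.

Now insert the resets one at a time, from left to right. When the reset after step $i$ is inserted, there are no later resets, and the expectation of $Z_i$ does not change. By \eqref{four}, the expectation of $Y$ changes by a factor between $1/4$ and $4$. This proves \eqref{ratio}. \qed

\begin{thebibliography}{99}

\bibitem{AW14} Y.~Altu\u{g} and A.~B. Wagner. Moderate deviations in channel coding. \emph{IEEE Trans. Inf. Theory} 60:4417--4426, 2014.

\bibitem{A69} H.~Araki. Gibbs states of a one dimensional quantum lattice. \emph{Commun. Math. Phys.} 14:120--157, 1969.

\bibitem{BC25} T.~Bergamaschi and C.-F. Chen. Fast mixing of quantum spin chains at all temperatures. arXiv:2510.08533.

\bibitem{BCP22} A.~Bluhm, \'A.~Capel and A.~P\'erez-Hern\'andez. Exponential decay of mutual information for Gibbs states of local Hamiltonians. \emph{Quantum} 6:650, 2022.

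\bibitem{CH18} H.-C. Cheng and M.-H. Hsieh. Moderate deviation analysis for classical-quantum channels and quantum hypothesis testing. arXiv:1701.03195.

\bibitem{CTT17} C.~T. Chubb, V.~Y.~F. Tan and M.~Tomamichel. Moderate deviation analysis for classical communication over quantum channels. \emph{Commun. Math. Phys.} 355:1283--1315, 2017.

\bibitem{DD09} N.~Datta and T.~Dorlas. Classical capacity of quantum channels with general Markovian correlated noise. arXiv:0712.0722.

\bibitem{DPR16} N.~Datta, Y.~Pautrat and C.~Rouz\'e. Second-order asymptotics for quantum hypothesis testing in settings beyond i.i.d.\ -- quantum lattice systems and more. \emph{J. Math. Phys.} 57, 2016. arXiv:1510.04682.

\bibitem{DMTL21} G.~De Palma, M.~Marvian, D.~Trevisan and S.~Lloyd. The quantum Wasserstein distance of order 1. \emph{IEEE Trans. Inf. Theory} 67:6627--6643, 2021.

\bibitem{DR22} G.~De Palma and C.~Rouz\'e. Quantum concentration inequalities. \emph{Ann. Henri Poincar\'e} 23:3391--3429, 2022.

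\bibitem{H09} M.~Hayashi. Information spectrum approach to second-order coding rate in channel coding. \emph{IEEE Trans. Inf. Theory} 55:4947--4966, 2009.

\bibitem{HT16} M.~Hayashi and M.~Tomamichel. Correlation detection and an operational interpretation of the R\'enyi mutual information. \emph{J. Math. Phys.} 57:102201, 2016.

\bibitem{HW13} M.~Hayashi and S.~Watanabe. Finite-length analyses for source and channel coding on Markov chains. arXiv:1309.7528.

\bibitem{HMO07} F.~Hiai, M.~Mosonyi and T.~Ogawa. Large deviations and Chernoff bound for certain correlated states on a spin chain. \emph{J. Math. Phys.} 48:123301, 2007.

\bibitem{JOPS12} V.~Jak\v{s}i\'c, Y.~Ogata, C.-A. Pillet and R.~Seiringer. Quantum hypothesis testing and non-equilibrium statistical mechanics. \emph{Rev. Math. Phys.} 24:1230002, 2012.

\bibitem{JSCC} Joint source--channel coding over classical--quantum channels: second-order asymptotics and logarithmic terms. Preprint, arXiv:2612.47863.

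\bibitem{KW05} D.~Kretschmann and R.~F. Werner. Quantum channels with memory. \emph{Phys. Rev. A} 72:062323, 2005.

\bibitem{L14} K.~Li. Second-order asymptotics for quantum hypothesis testing. \emph{Ann. Statist.} 42:171--189, 2014.

\bibitem{M89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188, 1989.

\bibitem{MPR09} F.~Merlev\`ede, M.~Peligrad and E.~Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, 273--292, 2009.

\bibitem{MDSFT13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel. On quantum R\'enyi entropies: a new generalization and some properties. \emph{J. Math. Phys.} 54:122203, 2013.

\bibitem{PPV10} Y.~Polyanskiy, H.~V. Poor and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inf. Theory} 56:2307--2359, 2010.

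\bibitem{PPV11} Y.~Polyanskiy, H.~V. Poor and S.~Verd\'u. Dispersion of the Gilbert--Elliott channel. \emph{IEEE Trans. Inf. Theory} 57:1829--1848, 2011.

\bibitem{PV14} Y.~Polyanskiy and S.~Verd\'u. Empirical distribution of good channel codes with nonvanishing error probability. \emph{IEEE Trans. Inf. Theory} 60:5--21, 2014.

\bibitem{RD18} C.~Rouz\'e and N.~Datta. Finite blocklength and moderate deviation analysis of hypothesis testing of correlated quantum states and application to classical-quantum channels with memory. arXiv:1612.01464.

\bibitem{S62} V.~Strassen. Asymptotische Absch\"atzungen in Shannons Informationstheorie. In \emph{Trans. Third Prague Conf. Information Theory}, 689--723, 1962.

\bibitem{TBH14} M.~Tomamichel, M.~Berta and M.~Hayashi. Relating different quantum generalizations of the conditional R\'enyi entropy. \emph{J. Math. Phys.} 55:082206, 2014.

\bibitem{TT14} M.~Tomamichel and V.~Y.~F. Tan. Second-order coding rates for channels with state. arXiv:1305.6789.

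\bibitem{TT15} M.~Tomamichel and V.~Y.~F. Tan. Second-order asymptotics for the classical capacity of image-additive quantum channels. \emph{Commun. Math. Phys.} 338:103--137, 2015.

\bibitem{vDH02} W.~van Dam and P.~Hayden. R\'enyi-entropic bounds on quantum communication. arXiv:quant-ph/0204093.

\bibitem{WR12} L.~Wang and R.~Renner. One-shot classical-quantum capacity and hypothesis testing. \emph{Phys. Rev. Lett.} 108:200501, 2012.

\end{thebibliography}

\end{document}
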